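\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}_\gamma^\rho}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Adaptive estimation in circular functional linear models with unregistered regressors.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study functional linear regression on a periodic, stationary Gaussian curve or field when each regressor is recorded only up to its own unknown shift. We determine the minimax rate for estimating the slope function and its derivatives, up to one common shift, in every dimension $d$. Suppose that the eigenvalues decay polynomially and that the smoothness of the slope exceeds the order of the derivative by $r$. Then the squared risk has exact order $(\log n)^{-2}$ for all $0<r\le1$, and $(\log\log n/\log n)^{2\kappa}$ with $\kappa=1/(1-(1-1/r)^d)$ for $r>1$, whatever the degree of ill-posedness. A single estimator attains these rates without using the smoothness, the eigenvalues or the loss. For curves we also treat supersmooth slopes, severely ill-posed models and slopes without spectral gaps. The same arguments give the exact minimax rate over Sobolev ellipsoids for randomly shifted curves in white noise, also known as continuous multi-reference alignment. The main tool is a quantitative Kronecker theorem whose constant does not depend on the number of frequencies.
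\end{abstract}

\noindent\emph{Keywords:} Functional linear regression; curve registration; multi-reference alignment; derivatives estimation; zero-sum sequences; minimax theory.\\
\emph{AMS subject classifications:} Primary 62G05; secondary 62J05, 62R10, 11B30.

\section{Introduction}
Daily profiles, gait cycles and closed outlines are periodic curves which often serve to explain a scalar outcome. The usual model is
\begin{equation}\label{model}
Y=\int_{\T^d}\beta(x)X(x)\,dx+\sigma\epsilon,\qquad\sigma>0,
\end{equation}
where $\T^d=\mathbb R^d/\Z^d$, with $d=1$ for curves and $d\ge2$ for images and volumes. The model is called circular when $X$ is stationary. Its covariance operator is then diagonal in the Fourier basis, with eigenvalues $\lambda_j$, and the Fourier coefficients satisfy $\Ex\,Y[X]_j=\lambda_j[\beta]_j$. \citet{J09} derives minimax rates for weighted $L^2$-risks from this identity, and \citet{CJ10} attain them with an estimator which adapts both to the smoothness of $\beta$ and to the decay of $\lambda$. For noncircular models see \citet{HH07}, \citet{M11} and \citet{CJ12}.

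All these results require the curves to share a common origin of time. Often they do not. An outline has no natural starting point, and a physiological response depends on the internal clock of a subject rather than on the hour of recording. The standard remedy is to register the curves first \citep{RS05,MRSS15}. In a circular model this remedy is unavailable, because a stationary curve carries no information on the shift it has undergone. We therefore ask how well $\beta$ can be estimated from
\begin{equation}\label{obs}
(Y_i,\tX_i),\qquad\tX_i:=X_i(\cdot-\tau_i),\qquad i=1,\dots,n,
\end{equation}
where the $(Y_i,X_i)$ are i.i.d.\ copies of $(Y,X)$ and the shifts $\tau_i$ are unknown. For uniform shifts $\Ex\,Y[\tX]_j=0$ at every $j\ne0$, so that the normal equation is void. Moreover, $\beta$ can only be recovered up to a shift.

To our knowledge the minimax risk of this problem has not been studied. The closest work concerns a function observed repeatedly under random shifts and additive noise. \citet{BG10} obtain deconvolution rates when the shifts have a known density with nonvanishing Fourier coefficients. For an unknown density, \citet{BoG14} prove logarithmic upper and lower bounds, with different exponents, under an identifiability constraint. For uniform shifts, \citet{BNR20} find the worst-case dependence on the noise level for signals of fixed bandwidth, and \citet{DFZ24} let the bandwidth grow for signals whose Fourier coefficients are of comparable size or decay slowly. These results leave open the minimax rate over a Sobolev ellipsoid, which contains functions with arbitrary gaps in their spectrum.

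We determine this rate, both for \eqref{obs} and for shifted curves. Let $\beta$ have Sobolev smoothness $p$, let the loss involve $s$ derivatives, and put $r:=p-s$. For polynomially decaying eigenvalues, the minimax squared risk in model \eqref{obs} satisfies
\begin{equation}\label{main}
R_n\asymp\begin{cases}(\log n)^{-2},&0<r\le1,\\[.5ex]
\Bigl(\dfrac{\log\log n}{\log n}\Bigr)^{2\kappa},&r>1,\end{cases}
\qquad\kappa:=\frac1{1-(1-1/r)_+^d}.
\end{equation}
The exponent comes from arithmetic. The data reveal the products $[\beta]_{j_1}\cdots[\beta]_{j_k}$ with $j_1+\dots+j_k=0$, but only up to a length $k$ of logarithmic order. Such products determine, up to a shift, all phases at frequencies below a multiple of $k^{1/d}$. Truncating there suggests the exponent $r/d$. The true exponent $\kappa$ is strictly larger unless $d=1$ and $r\ge1$, because phases left undetermined by short products can be imitated approximately by a shift. Quantifying this effect is the main part of the work.

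From \citet{BNR20} we take the comparison of mixtures through invariant moments, and the observation that two consecutive frequencies are hard to align. The kernel argument behind our Kronecker theorem goes back to \citet{BJ32} and \citet{T60}.

Section \ref{sec:back} gives a general lower bound and states the rates. In Section \ref{sec:est} we define a data driven estimator and show that it attains them. Section \ref{sec:more} treats shifted curves, and slopes without spectral gaps, for which the rate is polynomial. The proofs are in the Appendix.

\section{Background and minimax rates.}\label{sec:back}
\subsection{Notation and assumptions}
\paragraph{The unregistered circular model.} Write $e_j(x):=\exp(2\pi i\,j\cdot x)$, $[f]_j:=\int fe_{-j}$ and $\cJ:=\Z^d\setminus\{0\}$, and let $|j|$ be the Euclidean norm. The regressor is a real, centered, stationary Gaussian field whose eigenvalues $\lambda_j=\Ex|[X]_j|^2$ are positive and summable. The error $\epsilon$ is standard normal and independent of $X$. We assume $[\beta]_0=0$, since the mean of $\beta$ is not affected by shifts. We put
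\[
\sigma_Y^2:=\Ex Y^2,\qquad\theta_j:=\sqrt{\lambda_j}\,[\beta]_j/\sigma_Y,\qquad t_j:=|\theta_j|,
\]
so that $\sum_jt_j^2=1-\sigma^2/\sigma_Y^2$. The $\tau_i$ are i.i.d., uniform on $\T^d$ and independent of everything else. This matters only for the lower bounds. Our estimators use shift invariant statistics, so the upper bounds hold for arbitrary shifts, even data dependent ones.

\paragraph{Ellipsoids and risk.} For a positive even sequence $\gamma$ let $\|f\|_\gamma^2:=\sum_{j\in\cJ}\gamma_j|[f]_j|^2$, and let $\cF$ be the set of real $\beta$ with $[\beta]_0=0$ and $\|\beta\|_\gamma^2\le\rho$. The loss has weights $\omega_j:=|j|^{2s}$, $s\in\mathbb R$. We always suppose that $\gamma_j\ge1$ and that $\omega/\gamma$ is bounded. Define
\[
\dist_\omega(f,\beta):=\min_{\tau\in\T^d}\|f-\beta(\cdot-\tau)\|_\omega,\qquad
R_n:=\inf_{\widehat\beta}\sup_{\beta\in\cF}\Ex\dist_\omega^2(\widehat\beta,\beta),
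\]
where the estimators are based on \eqref{obs} and may use $\lambda,\sigma,\gamma$ and $\rho$. Unless stated otherwise, constants $C$ and those in $\asymp$ may depend on $d,s,\lambda,\sigma,\gamma,\rho$, but not on $n$ or $\beta$. Rates are understood as $n\to\infty$.

\paragraph{Relations between frequencies.} A \emph{word} is a tuple $w=(j_1,\dots,j_k)$ of \emph{letters} from $\cJ$. Its length is $|w|:=k$, and $z^w:=z_{j_1}\cdots z_{j_k}$ for any sequence $z$. A \emph{relation} is a word whose letters sum to zero. It is \emph{reduced} if it contains no pair $j,-j$, and \emph{minimal} if no proper nonempty subfamily of its letters sums to zero. A \emph{phase vector} on a symmetric set $S\subset\cJ$ is a family of complex numbers with $|z_j|=1$ and $z_{-j}=\bar z_j$.

A \emph{circuit} is a family $v_0,\dots,v_q\in\cJ$, with all $\pm v_i$ distinct, such that the integer solutions of $\sum_ix_iv_i=0$ are the multiples of one vector $(N_0,\dots,N_q)$ with positive entries. Necessarily $q\le d$.

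\subsection{A minimax lower bound.}
If a slope is supported on a circuit, then one combination of its phases enters no invariant moment of order less than $N_0+\dots+N_q$. This leads to a lower bound for arbitrary $\gamma$ and $\lambda$.

\begin{theo}\label{th:lower}
Consider a circuit $v_0,\dots,v_q$ with multiplicities $N_0,\dots,N_q$, and positive numbers $\beta_0,\dots,\beta_q$. Put $\mu_i:=10^4(d+1)\lambda_{v_i}\beta_i^2/\sigma^2$. If
\[
2\sum_i\gamma_{v_i}\beta_i^2\le\rho,\qquad\max_i\mu_i\le1,\qquad n\prod_i\mu_i^{N_i}\le1,
\]
then $R_n\ge\frac14(d+1)^{-2}\min_i\omega_{v_i}\beta_i^2/N_i^2$.
\end{theo}

\subsection{Rates in three configurations}
We use the three configurations of \citet{CJ10}, indexed here by frequency.

\paragraph{Case [P-P] Polynomial-Polynomial.} Here $d\ge1$, $\gamma_j=|j|^{2p}$ with $p>\max(0,s)$, and $\lambda_j\asymp|j|^{-2a}$ with $a>d/2$.

\paragraph{Case [E-P] Exponential-Polynomial.} Here $d=1$, $\gamma_j=\exp(|j|^{2p})$ with $p>0$, and $\lambda_j\asymp|j|^{-2a}$ with $a>1/2$.

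\paragraph{Case [P-E] Polynomial-Exponential.} Here $d=1$, $\gamma_j=|j|^{2p}$ with $p>\max(0,s)$, and $\lambda_j\asymp\exp(-|j|^{2a})$ with $a>0$.

\medskip
Recall that $r=p-s$. The following is our main result.

\begin{theo}\label{th:main}
In case {\bf[P-P]} the minimax risk satisfies \eqref{main}. In case {\bf[E-P]},
\[
R_n=\exp\bigl\{-(1+o(1))(\tfrac12\log n)^{2p/(2p+1)}\bigr\}.
\]
In case {\bf[P-E]},
\[
R_n=(\log n)^{-2\kappa'+o(1)},\qquad\kappa':=\min\Bigl\{\frac r{2a},\ \max(r,1),\ \frac{r+1}{2a+1}\Bigr\}.
\]
The same three statements hold for the maximal risk of the estimator \eqref{est}, which depends on none of $\lambda,\sigma,\gamma,\rho,s$.
\end{theo}

\begin{rem}
For registered curves and $2s+2a+1>0$, the rate in case [P-P] is $n^{-2r/(2p+2a+1)}$. Without registration it is logarithmic and free of $a$, and for $r\le1$ it is free of the smoothness as well. For curves $\kappa=\max(r,1)$, while for images and $r>1$ we have $\kappa=r^2/(2r-1)$. In case [E-P] an almost parametric rate becomes slower than every power of $n$. In case [P-E] the registered rate is $(\log n)^{-r/a}$, and its exponent is preserved if and only if $r\le2a\max(r,1)$ and $r\le2a$, that is, if and only if $r\le2a$.\hfill$\square$
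\end{rem}

\begin{rem}
Moment conditions on the scores, which suffice for registered curves, cannot replace the Gaussian assumption. Let $d=1$, $[f]_j=\sqrt{\lambda_j}$ for $j\neq0$, $[f]_0=0$, and let $X$ be $f(\cdot-U)$ plus an independent centered Gaussian constant, with $U$ uniform. This regressor is stationary and its standardized scores have uniformly bounded moments of every order. However, $\tX$ is independent of $Y$, and the slopes $\delta\lambda_j^{-1/2}\cos(2\pi j\,\cdot)$, $j=1,2$, give the same law to $Y$. Hence no estimator is consistent.\hfill$\square$
\end{rem}

\section{An invariant moment approach: unknown degree of ill-posedness}\label{sec:est}
\subsection{Definition of the estimator.}
Form $\lceil(\log n)^2\rceil$ disjoint groups of observations, of equal and maximal size. For a statistic $U=U(Y,\tX)$, let $\med(U)$ be the median of its group means, taken separately for the real and imaginary parts \citep[see][]{LM19}. Write $\sgn x:=x/|x|$, with $\sgn0:=1$, and set
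\[
\eta:=\exp(-\log n/\log\log n),\qquad L:=\log(\eta^2\sqrt n)=(\tfrac12-o(1))\log n.
\]

We first estimate the moduli. Since $\Ex\,Y^2|[\tX]_j|^2=\sigma_Y^2\lambda_j(1+2t_j^2)$, we put $\widehat\sigma^2:=\med(Y^2)$ and $\widehat\lambda_j:=\med(|[\tX]_j|^2)$, and we let $\widehat t_j^{\,2}$ be the point of $[0,1]$ nearest to
\[
\frac12\Bigl(\frac{\med(Y^2|[\tX]_j|^2)}{\widehat\sigma^2\widehat\lambda_j}-1\Bigr).
\]
We retain the random set of frequencies $\widehat S:=\{j\in\cJ:|j|\le n,\ \widehat t_j\ge n^{-1/8}\}$.

We next estimate the phases. For a reduced relation $w=(j_1,\dots,j_k)$, the statistic
\[
U_w:=\frac1{k!}\,Y^k\,[\tX]_{j_1}\cdots[\tX]_{j_k}
\]
is shift invariant and has mean $\prod_l\lambda_{j_l}[\beta]_{j_l}$. This identity replaces the normal equation. Call a reduced relation \emph{visible} if its letters lie in $\widehat S$ and $\prod_l(\widehat t_{j_l}/8)\ge e^{-L}$. Let $\widehat u$ be a measurable minimizer of the contrast
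\[
u\mapsto\max_{w\text{ visible}}|u^w-\sgn\med(U_w)|
\]
over the phase vectors on $\widehat S$, an empty maximum being zero. The estimator is
\begin{equation}\label{est}
\widehat\beta:=\sum_{j\in\widehat S}\min\bigl(n,\ \widehat\sigma\,\widehat t_j\,\widehat\lambda_j^{-1/2}\bigr)\,\widehat u_j\,e_j .
\end{equation}

\subsection{An upper bound.}
Given $\beta$, define weights and costs by
\[
b_j:=\sqrt{\omega_j}\,|[\beta]_j|,\qquad\cost(j_1,\dots,j_k):=\sum_{l=1}^k\log(16/t_{j_l}).
\]
Call $(S,z)$ \emph{admissible} if $S$ is a finite symmetric subset of $\{j:t_j>0\}$ and $z$ is a phase vector on $S$ such that
\begin{equation}\label{adm}
|z^w-1|\le2\eta\quad\text{for every relation $w$ with letters in $S$ and }\cost(w)\le L.
\end{equation}
The remaining uncertainty about the phases is measured by
\[
\cA_n(\beta):=\sup_{(S,z)\text{ admissible}}\ \min_{\tau\in\T^d}\sum_{j\in S}b_j^2\,|z_j-e_j(\tau)|^2 .
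\]

\begin{theo}\label{th:upper}
For all sufficiently large $n$, all $1\le m\le n$ and all $\beta\in\cF$,
\[
\Ex\dist_\omega^2(\widehat\beta,\beta)\le2\cA_n(\beta)+C\Bigl\{\sup_{|j|>m}\frac{\omega_j}{\gamma_j}+n^{-1/4}\sum_{0<|j|\le m}\frac{\omega_j}{\lambda_j}\Bigr\}.
\]
\end{theo}

The term in braces is the usual bias and variance bound for $n^{1/4}$ registered curves. With the best $m$, it is at most a negative power of $n$ in cases [P-P] and [E-P], and it is $O((\log n)^{-r/a})$ in case [P-E]. It therefore remains to bound $\cA_n$.

\subsection{Convergence rate of the adaptive estimator.}
By Kronecker's theorem, a phase vector with $z^w=1$ for all relations has the form $z_j=e_j(\tau)$. We need an approximate version involving only short relations. The constants in the classical versions grow with the number of frequencies \citep{T60,GM16}, which would not give the exact order in \eqref{main}. The following version avoids this dependence.

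\begin{prop}\label{pr:kron}
Let $\alpha\ge1$. Let $(S_l)$ be finitely many disjoint symmetric subsets of $\cJ$, and let $(x_l)$ be positive integers with $|j|\le\alpha x_l^\alpha$ for all $j\in S_l$. Let $z$ be a phase vector on $\bigcup_lS_l$. Suppose that $|z^w-1|\le\zeta$ for every relation $w$ in $\bigcup_lS_l$ having at most $3x_l$ letters in each $S_l$. Then, for all real weights $b_j$,
\[
\min_{\tau\in\T^d}\sum_l\sum_{j\in S_l}b_j^2|z_j-e_j(\tau)|^2\le\sum_l\Bigl(\frac{C(\alpha,d)}{x_l^2}+2\zeta\Bigr)\sum_{j\in S_l}b_j^2 ,
\]
where $C(\alpha,d)$ depends on $\alpha$ and $d$ only.
\end{prop}

For $r\le1$ this can be applied directly. In the other situations it calls for relations which are far too long to be estimated, and we show that these factor into relations of small cost.

\begin{prop}\label{pr:amb}
In each of the three cases, $\sup_{\beta\in\cF}\cA_n(\beta)$ is at most of the order stated for $R_n$ in Theorem \ref{th:main}.
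\end{prop}

\section{An invariant moment approach: two further problems}\label{sec:more}
\subsection{Randomly shifted curves.}
Suppose that we observe
\begin{equation}\label{mra}
dZ_i(x)=f(x-\tau_i)\,dx+\sigma\,dW_i(x),\qquad x\in\T^d,\quad i=1,\dots,n,
\end{equation}
with independent white noises $W_i$, independent uniform shifts $\tau_i$ and known $\sigma>0$.

\begin{theo}\label{th:mra}
Let $d\geq1$ and $\gamma_j=|j|^{2p}$ with $p>\max(0,s)$, and let $\kappa$ be as in \eqref{main}. In model \eqref{mra},
\[
\inf_{\widehat f}\sup_{f\in\cF}\Ex\dist^2_\omega(\widehat f,f)\asymp\Bigl(\frac{\log\log n}{\log n}\Bigr)^{2\kappa}.
\]
The rate is attained by an estimator which does not depend on $p$, $\rho$ or $s$.
\end{theo}

Thus the two models have the same rate for $r>1$. For $r\le1$ the regression problem is easier by a factor $(\log\log n)^2$.

\subsection{Slopes without spectral gaps.}
The least favourable slopes above have very few active frequencies. At the other extreme, let $d=1$ and consider
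\[
\mathcal G_p^K:=\bigl\{\beta\text{ real}:[\beta]_0=0,\ K^{-1}\le|j|^{p+1/2}|[\beta]_j|\le K\text{ for all }j\ne0\bigr\}.
\]

\begin{theo}\label{th:nogap}
Let $\lambda_j\asymp|j|^{-2a}$ with $a>1/2$, and let $p>0$, $p+a>1$ and $-a\le s<p$. For every sufficiently large fixed $K$, in model \eqref{obs},
\[
\inf_{\widehat\beta}\sup_{\beta\in\mathcal G_p^K}\Ex\dist_\omega^2(\widehat\beta,\beta)\asymp n^{-2(p-s)/(4p+4a+3)}.
\]
\end{theo}

So the absence of gaps restores a polynomial rate, with $4p+4a+3$ in place of the denominator $2p+2a+1$ of the registered problem. The upper bound uses the classical recursion along the bispectrum \citep[see][]{BBMZS18}, with a cut-off depending on $p+a$.

\paragraph{Conclusion.} Once the origin of time is lost, the difficulty of a circular model is governed by the additive relations between the frequencies of the slope. We have obtained the exact order of the risk in the polynomial case in all dimensions, and adaptation costs nothing there. In the two exponential cases we have obtained the leading term of $\log R_n$ for curves, but not the lower order factors. We make no claim that the contrast defining \eqref{est} can be minimized in polynomial time. Our arguments use the commutativity of shifts, and the corresponding question for rotations of the sphere remains open.

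\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{th:lower}}
Let $P_\beta$ be the law of one observation $(Y,\tX)$, and let $H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$. Shifts are isometries, so $\dist_\omega$ satisfies the triangle inequality. If $nH^2(P_\beta,P_{\beta'})\le1/16$, the two samples are within $1/4$ in total variation, and Le Cam's two point bound gives
\begin{equation}\label{lecam}
\inf_{\widehat\beta}\max_{f\in\{\beta,\beta'\}}\Ex_f\dist_\omega^2(\widehat\beta,f)\ge\tfrac1{16}\dist^2_\omega(\beta,\beta').
\end{equation}

Let $[\beta]_{\pm v_i}:=\beta_i$, all other coefficients being zero. Let $[\beta']_j:=z_j[\beta]_j$, where $z_{\pm v_0}:=\exp(\pm i\pi/N_0)$ and $z_j:=1$ otherwise. Both slopes belong to $\cF$. For every $\tau$ we have $\prod_ie_{v_i}(\tau)^{N_i}=1$, whereas $\prod_iz_{v_i}^{N_i}=-1$. Hence $\sum_iN_i|z_{v_i}-e_{v_i}(\tau)|\ge2$, and one of these terms is at least $2/(d+1)$. It follows that
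\begin{equation}\label{sep}
\dist_\omega^2(\beta,\beta')\ge4(d+1)^{-2}\min_i\omega_{v_i}\beta_i^2/N_i^2 .
\end{equation}

We bound $H$ by Lemma \ref{lem:hell} below. Put $K_d:=10^4(d+1)$, so that $t_{v_i}^2\le\mu_i/K_d$. In a relation $w$ with letters $\pm v_i$, the net multiplicities of the $v_i$ form an integer multiple of $(N_i)$. If this multiple is zero, then $\theta^w=\theta'^w$. Otherwise $w$ has at least $N_i$ letters equal to $\pm v_i$ for each $i$. There are at most $(2d+2)^k$ words of length $k$ in these letters, so
\begin{equation}\label{deltak}
\Delta_k^2\le4\Bigl(\frac{2d+2}{K_d}\Bigr)^k\prod_i\mu_i^{N_i},\qquad\text{and}\qquad\Delta_k=0\ \text{ for }k<\sum_iN_i.
\end{equation}
The lemma gives $H\le4n^{-1/2}\sum_{k\ge1}(3\sqrt2/100)^k\le\frac14n^{-1/2}$. We conclude by \eqref{lecam} and \eqref{sep}.\hfill$\square$

\paragraph{Technical assertions.}
\begin{lem}\label{lem:hell}
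Suppose that $|[\beta]_j|=|[\beta']_j|$ for all $j$ and that $0<t^2:=\sum_jt_j^2\le1/10$. Let $\Delta_k^2$ be the sum of $|\theta^w-\theta'^w|^2$ over all relations of length $k$. Then $H(P_\beta,P_{\beta'})\le2\sum_{k\ge1}3^k\Delta_k$.
\end{lem}

\begin{proof}
Both slopes give the same $\sigma_Y$. Let $Q$ be the law under which $y:=Y/\sigma_Y$ is standard normal and independent of $\tX$, and $\tX$ has the law of $X$. Put $u_\tau:=\sigma_Y^{-1}\int\beta(x-\tau)\tX(x)dx$, which is $N(0,t^2)$ under $Q$. By stationarity, $\tX$ is independent of $\tau$ in the model. Hence $\ell:=dP_\beta/dQ=\int\ell_\tau\,d\tau$, where by Mehler's formula
\[
\ell_\tau=\frac1{\sqrt{1-t^2}}\exp\Bigl\{\frac{y^2}2-\frac{(y-u_\tau)^2}{2(1-t^2)}\Bigr\}=\sum_{k\ge0}\frac{t^k}{k!}\mathrm{He}_k(y)\mathrm{He}_k(u_\tau/t),
\]
with $\mathrm{He}_k$ the monic Hermite polynomials. Define $\ell'$, $\ell'_\tau$ and $u'_\tau$ in the same way from $\beta'$.

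The inner product in $L^2(Q)$ of the $k$-th terms of $\ell_\tau$ and $\ell'_{\tau'}$ is
\[
(\Ex_Q\,u_\tau u'_{\tau'})^k=\Bigl(\sum_j\theta_j\overline{\theta'_j}\,e_j(\tau'-\tau)\Bigr)^k .
\]
Its integral over $(\tau,\tau')$ is the sum of $\theta^w\overline{\theta'^w}$ over the relations of length $k$. The same computation applies to the pairs $(\beta,\beta)$ and $(\beta',\beta')$. Therefore the $k$-th term of $\ell-\ell'$ has $L^2(Q)$-norm $\Delta_k$. It lies in the Wiener chaos of order $2k$, on which $\|\cdot\|_4\le3^k\|\cdot\|_2$ \citep[Theorem 5.10]{Ja97}. Thus $\|\ell-\ell'\|_4\le\sum_k3^k\Delta_k$.

Since $\int u_\tau d\tau=0$, Jensen's inequality gives
\[
\ell^{-2}\le\exp\Bigl\{\frac{t^2y^2+\int u_\tau^2d\tau}{1-t^2}\Bigr\}\le\int\exp\Bigl\{\frac{t^2y^2+u_\tau^2}{1-t^2}\Bigr\}d\tau .
\]
Hence $\Ex_Q\ell^{-2}\le(1-2t^2/(1-t^2))^{-1}\le9/7$. Finally,
$H^2\le\Ex_Q[(\ell-\ell')^2/\ell]\le\|\ell-\ell'\|_4^2(\Ex_Q\ell^{-2})^{1/2}$.
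\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
The upper bounds follow from Theorem \ref{th:upper} and Proposition \ref{pr:amb}. For the lower bounds we apply Theorem \ref{th:lower}. Unless stated otherwise we take $\beta_i^2:=\delta/\gamma_{v_i}$. The constant $\delta\le\rho/(2d+2)$ is so small that $\mu_i\le e^{-1}/\gamma_{v_i}$ in all cases, and $\mu_i\le\exp(-|v_i|^{2a})$ in case [P-E]. Let $\mathbf a_1,\dots,\mathbf a_d$ be the coordinate vectors of $\Z^d$, and put $\mathbf a_{d+1}:=0$.

\paragraph{Case [P-P].} The circuit $(\mathbf a_1,-m\mathbf a_1)$ has multiplicities $(m,1)$. With $m:=\lceil\log n\rceil$ it gives
\begin{equation}\label{low1}
R_n\ge C^{-1}(\log n)^{-2\max(r,1)},
\end{equation}
which settles $r\le1$. For $r>1$ and $h>1$ define
\begin{equation}\label{scales}
E:=h^\kappa,\qquad V_k:=E^{(1-1/r)^{d-k}/r},\quad k=1,\dots,d.
\end{equation}
Summing the geometric series in the exponents shows that
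\begin{equation}\label{prod}
V_1\cdots V_d=h,\qquad V_k\cdots V_d=EV_k^{1-r},\quad k=1,\dots,d.
\end{equation}
Let $m_k:=\lceil V_k\rceil$, $v_0:=\mathbf a_1$ and $v_k:=\mathbf a_{k+1}-m_k\mathbf a_k$ for $1\le k\le d$. The equation $\sum_kx_kv_k=0$ reads $x_{k-1}=m_kx_k$ for all $k$. So this is a circuit, with $N_k=m_{k+1}\cdots m_d$ and $N_d=1$.

By \eqref{prod}, for $k\geq1$ we have $\omega_{v_k}\beta_k^2/N_k^2\asymp(V_k^rV_{k+1}\cdots V_d)^{-2}=E^{-2}$. For $k=0$ we choose the smaller amplitude $\beta_0^2:=\delta(h/E)^2$. As $h\le N_0\le2^dh$, we again have $\omega_{v_0}\beta_0^2/N_0^2\asymp E^{-2}$. Moreover,
\[
\prod_k\mu_k^{N_k}\le\mu_0^{N_0}\le\exp\{-2(\kappa-1)h\log h\}.
\]
Since $\kappa>1$, this is at most $1/n$ for $h=C\log n/\log\log n$ with $C$ large. We obtain $R_n\ge C^{-1}h^{-2\kappa}$.

\paragraph{Case [E-P].} The circuit $(m,-m-1)$ has multiplicities $(m+1,m)$, so that $\prod_i\mu_i^{N_i}\le\exp(-2m^{2p+1})$. With $m:=\lceil(\frac12\log n)^{1/(2p+1)}\rceil$ we get $R_n\ge\exp\{-(1+o(1))m^{2p}\}$.

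\paragraph{Case [P-E].} The bound \eqref{low1} remains valid. The circuit $(m,-m-1)$ with $m:=\lceil(\log n)^{1/(2a+1)}\rceil$ gives $R_n\ge C^{-1}m^{-2r-2}$. The circuit $(m,-2m)$, whose multiplicities are $(2,1)$, gives $R_n\ge C^{-1}m^{-2r}$ with $m:=\lceil(\log n)^{1/(2a)}\rceil$. These are the three terms in $\kappa'$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:upper}}
Put $\psi:=5n^{-1/2}\log n$. Chebyshev's inequality within the groups and Hoeffding's inequality across them show that, for large $n$,
\begin{equation}\label{mom}
|\med(U)-\Ex U|\le\psi\,(\Ex|U|^2)^{1/2}
\end{equation}
with probability at least $1-2\exp\{-(\log n)^2/8\}$.

Let $w=(j_1,\dots,j_k)$ be a reduced relation. The shift cancels in $U_w$, and $\Ex[X]_{j_l}[X]_{j_{l'}}=0$ for all $l,l'$. In Isserlis' formula every factor $[X]_{j_l}$ must therefore be paired with a factor $Y$. There are $k!$ such pairings, so $\Ex U_w=\prod_l\lambda_{j_l}[\beta]_{j_l}$. The absolute moment of order $4k$ of each of the $2k$ standardized factors is at most $(4k-1)!!\le16^kk!^2$. H\"older's inequality then gives, when all $t_{j_l}>0$,
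\begin{equation}\label{var}
(\Ex|U_w|^2)^{1/2}\le4^k\sigma_Y^k\prod_l\lambda_{j_l}^{1/2}=|\Ex U_w|\prod_l(4/t_{j_l}).
\end{equation}
Let $\mathcal W$ be the deterministic set of reduced relations with $\prod_l(t_{j_l}/4)\ge e^{-L}$. Since $\sum_jt_j^2\le1$, we have $|\mathcal W|\le e^{2L}\sum_{k\ge1}16^{-k}\le n$.

Let $\Omega$ be the event that \eqref{mom} holds for $Y^2$, for $|[\tX]_j|^2$ and $Y^2|[\tX]_j|^2$ with $0<|j|\le n$, and for $U_w$ with $w\in\mathcal W$. The probability of $\Omega^c$ is smaller than every power of $n$, while the loss of $\widehat\beta$ is always bounded by a fixed power of $n$. So $\Omega^c$ contributes at most $1/n$ to the risk.

On $\Omega$, the estimators $\widehat\sigma^2$ and $\widehat\lambda_j$ have relative error $O(\psi)$, and
\begin{equation}\label{moduli}
|\widehat t_j^{\,2}-t_j^2|\le C\psi,\qquad0<|j|\le n.
\end{equation}
For $j\in\widehat S$, both $\widehat t_j/t_j$ and $|[\widehat\beta]_j|/|[\beta]_j|$ are therefore $1+O(\psi n^{1/4})$. For $j\notin\widehat S$ with $|j|\le n$ we have $t_j\le2n^{-1/8}$. In particular, every visible relation belongs to $\mathcal W$, and every reduced relation in $\widehat S$ of cost at most $L$ is visible.

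By \eqref{mom} and \eqref{var}, a visible relation satisfies $|\med(U_w)/\Ex U_w-1|\le\psi e^L\le\eta/2$. Hence the contrast is at most $\eta$ at the true phases $u_j:=\sgn[\beta]_j$, and so also at $\widehat u$. Thus $z_j:=\widehat u_j/u_j$ satisfies $|z^w-1|\le2\eta$ for all visible $w$. Deleting a pair $j,-j$ from a relation lowers its cost and does not change $z^w$. Consequently $(\widehat S,z)$ is admissible, and on $\Omega$
\[
\dist^2_\omega(\widehat\beta,\beta)\le2\cA_n(\beta)+C\psi^2n^{1/2}\|\beta\|_\omega^2+\sum_{j\notin\widehat S}b_j^2 .
\]
The middle term is $O(n^{-1/4})$. The last one is at most
\[
\rho\sup_{|j|>m}\frac{\omega_j}{\gamma_j}+4\sigma_Y^2n^{-1/4}\sum_{0<|j|\le m}\frac{\omega_j}{\lambda_j}.
\]
As $\sigma_Y$ is bounded on $\cF$, the theorem follows.\hfill$\square$

\subsection{Proof of Proposition \ref{pr:kron}}
For $y\in\Z^d$ let $\|y\|_l$ be the least number of letters of $S_l$ with sum $y$, or $+\infty$ if there are none. Put $B_l(x):=\{y:\|y\|_l\le x\}$ and $q_l(y):=(x_l-\|y\|_l)_+$. For $j\in S_l$ we have $|q_l(y+j)-q_l(y)|\le1$. With norms taken in $\ell^2(\Z^d)$, it follows that
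\[
\|q_l(\cdot+j)-q_l\|^2\le2|B_l(x_l)|,\qquad\|q_l\|^2\ge(x_l/2)^2|B_l(x_l/2)|.
\]
By Lemma \ref{lem:doubling}, the probability $f_l:=q_l^2/\|q_l\|^2$ is within squared Hellinger distance $C(\alpha,d)/x_l^2$ of its translate by $j$. Let $f$ be the convolution of all the $f_l$. Convolution does not increase Hellinger distances, so
\begin{equation}\label{folner}
2-2\sum_y\sqrt{f(y)f(y+j)}\le C(\alpha,d)/x_l^2,\qquad j\in S_l.
\end{equation}

For each $y$ in the support of $f$, choose a word $w(y)$ with sum $y$ and at most $x_l$ letters in each $S_l$. Define
\[
G(\tau):=\sum_y\sqrt{f(y)}\,z^{w(y)}e_{-y}(\tau).
\]
Then $|G|^2$ is a probability density on $\T^d$, and for $j\in S_l$
\[
\int z_je_{-j}(\tau)|G(\tau)|^2d\tau=\sum_y\sqrt{f(y)f(y+j)}\;z^{w(y)}z_j\overline{z^{w(y+j)}} .
\]
The letters of $w(y)$, the letter $j$ and the opposites of the letters of $w(y+j)$ form a relation covered by the hypothesis. So the last product is within $\zeta$ of $1$. Since $|z_j-e_j|^2=2-2\operatorname{Re}(z_je_{-j})$, the bound \eqref{folner} yields
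\[
\int|z_j-e_j(\tau)|^2|G(\tau)|^2d\tau\le C(\alpha,d)/x_l^2+2\zeta .
\]
Multiply by $b_j^2$, sum over $j$, and bound the minimum in $\tau$ by the average.\hfill$\square$

\paragraph{Technical assertions.} Polynomial growth gives doubling at some scale, and doubling persists at all larger scales. The second fact holds in every group \citep{BT16}. We give the short abelian proof, based on Ruzsa's covering argument \citep[see][]{TV06}.

\begin{lem}\label{lem:doubling}
Let $x$ be a positive integer and let $S\subset\cJ$ be symmetric, with $|j|\le\alpha x^\alpha$ on $S$. Let $B(y)$ be the set of sums of at most $y$ letters of $S$. Then $|B(x)|\le C(\alpha,d)|B(x/2)|$.
\end{lem}

\begin{proof}
We have $|B(x)|\le(2\alpha x^{\alpha+1}+1)^d$, so we may assume $x\ge64$. There are at least $\frac12\log_5x$ powers $\ell$ of $5$ in $[1,\sqrt x]$, and the product of the corresponding ratios $|B(5\ell)|/|B(\ell)|$ is at most $|B(x)|$. Hence one of these ratios is at most an integer $K=K(\alpha,d)$. Fix such an $\ell$.

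Choose $T\subset B(4\ell)$ maximal such that the sets $t+B(\ell)$, $t\in T$, are disjoint. They lie in $B(5\ell)$, so $|T|\le K$. By maximality $B(4\ell)\subset T+B(2\ell)$. Let $T_m$ be the set of sums $\sum_{t\in T}n_tt$ with integers $0\le n_t\le m$. Induction on $m$ gives $B(2\ell m)\subset T_m+B(2\ell)$.

Take $m:=\lceil x/(2\ell)\rceil$ and $m':=\lfloor x/(16K\ell)\rfloor$. Then $m+1\le16K(m'+1)$, so $T_m$ is covered by $(16K)^K$ translates of $T_{m'}$. Moreover,
\[
T_{m'}+B(2\ell)\subset B(x/4+2\sqrt x)\subset B(x/2).
\]
Thus $B(x)$ is covered by $(16K)^K$ translates of $B(x/2)$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:amb}}
Fix $\beta\in\cF$ and an admissible pair $(S,z)$. We may discard any symmetric set of letters from $S$ if we add four times its weight $\sum b_j^2$ to the bound. Note that $\eta$ is smaller than every negative power of $L$.

When $\gamma_j=|j|^{2p}$ we have $\sum_j|j|^{2r}b_j^2\le\rho$, and we put
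\[
\nu_j:=\max\bigl(|j|,\ b_j^{-1/(r+d/2)}\bigr).
\]
If $\nu_j\ge V\geq1$, then either $|j|\ge V$, or $|j|<V$ and $b_j^2\le V^{-2r-d}$. Also $t_j=(\lambda_j/\omega_j)^{1/2}b_j/\sigma_Y$. Hence
\begin{equation}\label{size}
\sum_{\nu_j\ge V}b_j^2\le CV^{-2r},\qquad
\cost(j)\le\begin{cases}C\log(2\nu_j)&\text{in case [P-P]},\\C|j|^{2a}\log(2\nu_j)&\text{in case [P-E]}.\end{cases}
\end{equation}

\paragraph{Case [P-P] with $r\le1$.} For $l\ge0$ with $2^{lr}\le L$, put
\[
S_l:=\{j\in S:2^l\le\nu_j<2^{l+1}\},\qquad x_l:=\lceil\delta L2^{-lr/2}\rceil .
\]
The other letters have weight at most $CL^{-2}$ and are discarded. Since $L2^{-lr/2}\ge\sqrt L$, we have $x_l\le2\delta L2^{-lr/2}$ for large $n$. A relation with at most $3x_l$ letters in each $S_l$ therefore costs at most $C\delta L\sum_l(l+2)2^{-lr/2}$. This is at most $L$ for a small constant $\delta$.

As $x_l\ge\delta2^{lr/2}$, Proposition \ref{pr:kron} applies with a constant $\alpha$ and $\zeta=2\eta$. It gives the bound
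\[
C\sum_l2^{-2lr}\bigl(2^{lr}L^{-2}+\eta\bigr)\le CL^{-2}.
\]

\paragraph{Case [P-P] with $r>1$.} Let $h:=\delta L/\log L$, where $\delta\le1$ is chosen below. Define $E$ and $V_1<\dots<V_d$ by \eqref{scales}, and put $M:=V_d=E^{1/r}$. Discard the letters with $\nu_j>M$, whose weight is at most $CE^{-2}$. We may assume that $S$ is still nonempty. Each remaining letter has norm at most $M$ and costs at most $C\log L$, with $C$ independent of $\delta$.

\emph{Step 1: choice of a subspace.} Let $v_0$ be a shortest letter of $S$. Suppose that $v_0,\dots,v_{k-1}$ have been chosen. If $k<d$ and $S$ has a letter of norm at most $V_k$ outside their span, call it $v_k$ and continue. Otherwise stop.

We end with some $k\in\{1,\dots,d\}$ and the subspace $F:=\operatorname{span}(v_0,\dots,v_{k-1})$. Every letter outside $F$ has norm greater than $V_k$, and there is none if $k=d$. Put $\Pi:=V_1\cdots V_{k-1}$. Since $|v_0|\le|v_i|\le V_i$ for $i\ge1$, the product of any $k-1$ of the norms $|v_0|,\dots,|v_{k-1}|$ is at most $\Pi$.

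Let $\Lambda_0\subset\Lambda$ be the lattices generated by the $v_i$ and by $S\cap F$ respectively. Let $I$ be the index of $\Lambda_0$ in $\Lambda$, and let $D$ be the $k$-dimensional volume of the parallelepiped spanned by the $v_i$. A sublattice of $\Z^d$ has covolume at least $1$ in its span. Therefore
\begin{equation}\label{index}
1\le I\le D\le M\Pi\le h .
\end{equation}

\emph{Step 2: the blocks.} We use the block $S\cap F$ with $x_F:=\lceil E\rceil$ and, for $l\ge0$ with $2^lV_k<M$, the blocks
\[
S_l:=\{j\in S\setminus F:2^lV_k<|j|\le2^{l+1}V_k\},\qquad x_l:=\bigl\lceil EV_k^{-r}2^{-l(r+1)/2}\bigr\rceil .
\]
The latter occur only if $k<d$. In that case
\[
EV_k^{-r}2^{-l(r+1)/2}\ge(M/V_k)^{(r-1)/2}\ge M^{(r-1)/(2r)}\geq1.
\]
So the size condition of Proposition \ref{pr:kron} holds with $\alpha=\alpha(r)$. The proposition gives the bound
\begin{equation}\label{goal}
CE^{-2}\Bigl(1+\sum_l2^{-l(r-1)}\Bigr)+C\zeta\le C(E^{-2}+\zeta).
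\end{equation}
It remains to bound $\zeta$. Let $w$ be a relation covered by the hypothesis of the proposition. Then $|w|\le CE$. By \eqref{prod}, the norms of its letters outside $F$ add up to at most
\begin{equation}\label{outside}
\sum_l3x_l2^{l+1}V_k\le C_rEV_k^{1-r}=C_r\,h/\Pi,
\end{equation}
where $C_r$ depends on $r$ only.

\emph{Step 3: factorization of $w$.} Among any $I$ letters of $S\cap F$ there is a nonempty subfamily with sum in $\Lambda_0$, since two of the $I+1$ partial sums agree modulo $\Lambda_0$. Remove such subfamilies from $w$ until fewer than $I$ letters in $F$ remain. These last letters, together with all the letters outside $F$, form a final piece. Its sum also lies in $\Lambda_0$, because $w$ has sum zero. By \eqref{outside}, every piece $w'$ and its sum $y$ satisfy
\[
|w'|\le I+C_rh,\qquad|y|\le IM+C_rh/\Pi .
\]
Write $y=\sum_in_iv_i$ with integers $n_i$, and put $\chi(y):=\prod_iz_{v_i}^{n_i}$. Then $\chi$ is a character of $\Lambda_0$. Cramer's rule, Hadamard's inequality and \eqref{index} give
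\[
|n_i|\le|y|\,\Pi/D\le(1+C_r)h.
\]
Appending $|n_i|$ letters $\mp v_i$ to $w'$, for each $i$, produces a relation of length at most $(d+1)(1+C_r)h$. We fix $\delta$ so small that its cost is at most $L$. Then \eqref{adm} gives $|z^{w'}-\chi(y)|\le2\eta$.

The product of the numbers $\chi(y)$ over all pieces is $\chi(0)=1$, and there are at most $CE$ pieces. So we may take $\zeta=CE\eta$, and \eqref{goal} is at most $CE^{-2}\le C(\log L/L)^{2\kappa}$.

\paragraph{Case [E-P].} Fix $\delta\in(0,1)$ and let $m:=\lfloor(1-\delta)L^{1/(2p+1)}\rfloor$. Discard the letters with $|j|>m$ or $|[\beta]_j|^2\le1/\gamma_m$. Their weight is at most $Cm^{2|s|+1}\exp(-m^{2p})$. Each remaining letter costs at most $\frac12m^{2p}+C\log m$. By Lemma \ref{lem:zero}, a minimal relation has at most $2m$ letters, so it costs at most $L$ for large $n$.

Every relation $w$ splits into at most $|w|$ minimal ones, whence $|z^w-1|\le2\eta|w|$. Apply Proposition \ref{pr:kron} with one block, $x:=\lceil\eta^{-1/3}\rceil\ge m$ and $\zeta=6x\eta$. The resulting bound $C\eta^{2/3}$ is negligible compared with $\exp(-m^{2p})$. Since $L\sim\frac12\log n$ and $\delta$ is arbitrary, the claim follows.

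\paragraph{Case [P-E].} Fix $\delta>0$ and let $E:=L^{\kappa'/(1+2\delta)}$. For $l\geq0$ with $2^{lr}\le E$, put
\[
S_l:=\{j\in S:2^l\le\nu_j<2^{l+1}\},\qquad x_l:=\lceil E^{1+\delta}2^{-lr}\rceil\ge2^{lr\delta}.
\]
The other letters have weight at most $CE^{-2}$ and are discarded. A relation with at most $3x_l$ letters in each $S_l$ satisfies $\sum|j|^r\le CE^{1+\delta}\log E$, the sum running over its letters. By Lemma \ref{lem:zero} and \eqref{size}, each of its minimal subrelations costs at most $C(E^{1+\delta}\log E)^{1/\kappa'}\log E$. This is at most $L$ for large $n$. Proposition \ref{pr:kron} applies with $\zeta=CE^{1+\delta}\eta$, and the total bound is $C(\delta)E^{-2}$. As $\delta$ is arbitrary, the proof is complete.\hfill$\square$

\paragraph{Technical assertions.} The first statement below is due to \citet{L87}. The inequality $PN\le\Sigma$ in the proof can be found in \citet{S14}.

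\begin{lem}\label{lem:zero}
Let $d=1$ and let $w=(j_1,\dots,j_k)$ be a minimal relation. Then $k\le2\max_l|j_l|$. Moreover, the power sums $M_q:=\sum_l|j_l|^q$ satisfy $M_{2a}\le2M_r^{1/\kappa'}$.
\end{lem}

\begin{proof}
Let $w$ have $P$ positive and $N$ negative letters, and let $\Sigma$ be the sum of the positive ones. The positive letters cut the cycle $\Z/\Sigma\Z$ into consecutive arcs at $P$ points. The absolute values of the negative letters do so at $N$ points.

Suppose that $PN>\Sigma$. Then $x-y\equiv x'-y'$ for two different pairs of cut points, with $x,x'$ of the first kind and $y,y'$ of the second. So $x-x'\equiv y-y'\not\equiv0$. The arcs from $x'$ to $x$ and from $y'$ to $y$ then have the same length, strictly between $0$ and $\Sigma$, which contradicts minimality. Thus $PN\le\Sigma$. Since $\Sigma\le\min(P,N)\max_l|j_l|$, the first statement follows.

If $2a\ge r$, then $M_{2a}\le M_r^{2a/r}$. If $2a<r\le1$, then $M_{2a}\le M_r$. As $M_r\geq1$, both bounds suffice. Now let $r>\max(2a,1)$. By symmetry we may assume $N\le P$, so that $\Sigma=QN^2$ with $Q\ge1$ and $P\le QN$. Convexity, applied to the negative letters, gives
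\[
M_r\ge N(\Sigma/N)^r=Q^rN^{r+1}\ge\Sigma^{(r+1)/2}.
\]
If $2a\ge1$, H\"older's inequality between $M_1=2\Sigma$ and $M_r$ yields $M_{2a}\le2M_r^{(2a+1)/(r+1)}$. If $2a<1$, concavity yields $M_{2a}\le2\Sigma^{2a}P^{1-2a}\le2QN^{2a+1}$. This is at most $2M_r^{1/\kappa'}$, because $\kappa'\le r$ and $\kappa'\le(r+1)/(2a+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:mra}}
By scaling let $\sigma=1$. Put $\theta_j:=[f]_j$, $t_j:=|\theta_j|$ and $\lambda_j:=1$. We observe $[Z]_j=\theta_je_{-j}(\tau)+\xi_j$, where the $\xi_j$ are standard circular complex normal variables, independent apart from $\xi_{-j}=\bar\xi_j$.

\emph{Lower bound.} Let $Q$ be the law of pure noise, $t^2:=\sum_jt_j^2$ and $u_\tau:=\int f(x-\tau)dZ(x)$. Now
\[
\ell_\tau=\exp(u_\tau-t^2/2)=\sum_{k\geq0}t^k\mathrm{He}_k(u_\tau/t)/k! .
\]
As in Lemma \ref{lem:hell}, the $k$-th term of $\ell-\ell'$ has squared norm $\Delta_k^2/k!$, and Jensen's inequality gives $\ell\ge e^{-t^2/2}$. Hence $H^2\le e^{t^2/2}\sum_k\Delta_k^2/k!$. By \eqref{deltak}, Theorem \ref{th:lower} holds in this model with its last condition weakened to
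\[
n\prod_i\mu_i^{N_i}\le\Bigl(\sum_iN_i\Bigr)!\,.
\]
For $r>1$ we use the same circuit as before. For $r\le1$ we use $(\mathbf a_1,-m\mathbf a_1)$ with $m:=\lceil2\log n/\log\log n\rceil$, for which $m!\ge n$ when $n$ is large.

\emph{Upper bound.} Let $\widehat t_j^{\,2}$ be the point of $[0,\log n]$ nearest to $\med(|[Z]_j|^2)-1$, and define $\widehat S$ as before. Put $U_w:=\prod_l[Z]_{j_l}$, and replace $8$ by $2\log n$ in the definition of visibility. Define $\widehat u$ by the same contrast, and let $\widehat f:=\sum_{j\in\widehat S}\widehat t_j\widehat u_je_j$.

For a reduced relation of length $k\le\log n$ we have $\Ex U_w=\theta^w$ and, for large $n$, $(\Ex|U_w|^2)^{1/2}\le(C\sqrt k)^k\le(\log n)^k$. Replace $4$ by $\log n$ in \eqref{var} and in the definition of $\mathcal W$, and replace $16$ by $4\log n$ in the cost. Since $\sum_jt_j^2\le\rho$, the set $\mathcal W$ still has at most $n$ elements, all of length at most $\log n$. The proof of Theorem \ref{th:upper} then applies without further change.

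The cost of a letter is now at most $C\{\log(2\nu_j)+\log L\}$. For $r>1$, the proof of Proposition \ref{pr:amb} used only the bound $C\log L$ on the retained letters, which still holds. For $r\le1$ we take $x_l:=\lceil\delta(L/\log L)2^{-lr/2}\rceil$ for $2^{lr}\le L/\log L$. The same argument then gives $C(\log L/L)^2$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:nogap}}
Put $q:=p+a+\frac12>\frac32$ and $m:=\lceil n^{1/(4q+1)}\rceil$. On $\mathcal G_p^K$ we have $t_j\asymp|j|^{-q}$ and $b_j^2\asymp|j|^{-2r-1}$, with $r<q$. The asserted rate is $m^{-2r}$.

\emph{Upper bound.} We keep the frequencies $0<|j|\le m$, which leaves a squared bias $O(m^{-2r})$, and we estimate their moduli as in \eqref{est}. By \eqref{moduli}, the relative errors on $\Omega$ are $O(\psi|j|^{2q})=o(1)$. They contribute $O(\psi^2m^{4q-2r})=o(m^{-2r})$ to the risk, and $\Omega^c$ is negligible as before.

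Shifting $\beta$ changes neither the loss nor the law of the data, so we may assume that its phases satisfy $u_1=1$. Let $\overline U_l$ be the sample mean of $U_{(1,l,-l-1)}$, whose expectation has phase $u_l/u_{l+1}$. Put
\[
\widehat u_j:=\prod_{1\leq l<j}(\sgn\overline U_l)^{-1},\qquad\varepsilon_l:=\overline U_l/\Ex\overline U_l-1,
\]
and $\widehat u_{-j}:=1/\widehat u_j$. Then
\[
|\widehat u_j-u_j|^2=\Bigl|\prod_{l<j}\sgn(1+\varepsilon_l)-1\Bigr|^2\le C\Bigl(\Bigl|\sum_{l<j}\varepsilon_l\Bigr|^2+\sum_{l<j}|\varepsilon_l|^2\Bigr).
\]
The inequality is trivial if $\sum_{l<j}|\varepsilon_l|^2\ge1/4$. Otherwise it follows from $\arg(1+\varepsilon)=\operatorname{Im}\varepsilon+O(|\varepsilon|^2)$.

With $y:=Y/\sigma_Y$ and $\xi_j:=[X]_j/\sqrt{\lambda_j}$, the variable $1+\varepsilon_l$ is the sample mean of $y^3\xi_1\xi_l\bar\xi_{l+1}/(6\theta_1\theta_l\bar\theta_{l+1})$. The cubic monomials $\xi_1\xi_l\bar\xi_{l+1}$, $l\ge1$, are orthogonal and have bounded second moments. By the Cauchy--Schwarz inequality and hypercontractivity,
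\[
\Ex\Bigl|y^3\sum_lc_l\,\xi_1\xi_l\bar\xi_{l+1}\Bigr|^2\le C\sum_l|c_l|^2
\]
for all coefficients $c_l$. Hence $\Ex|\widehat u_j-u_j|^2\le Cj^{4q+1}/n$, and the phases contribute at most $Cn^{-1}\sum_{j\le m}j^{4q-2r}\le Cm^{-2r}$.

\emph{Lower bound.} Let $[\beta]_j:=K^{-1}|j|^{-p-1/2}$. Then $t_j\le\delta|j|^{-q}$ with $\delta=C/K$, where $C$ does not depend on $K$. Let $[\beta']_j:=z_j[\beta]_j$ with $z_j:=\exp(i\varphi_j)$, where $\varphi$ is odd and $\varphi_j:=\min(j/m-1,1)_+$ for $j\ge0$. For $3m/4\le l\le m$ and every $\tau$,
\[
|z_{2l}-e_{2l}(\tau)|+2|z_l-e_l(\tau)|\ge|z_{2l}-z_l^2|\ge|e^{i/2}-1| .
\]
Summing over $l$ shows that $\dist^2_\omega(\beta,\beta')$ is at least of order $m^{-2r}$.

Consider a relation of length $k$, labelled so that $j_1$ and $j_2$ are its largest and second largest letters in absolute value. Then $|j_2|\ge|j_1|/k$, and $\sum_l\varphi_{j_l}=0$ unless $|j_1|>m$. Since $\varphi$ is odd and $1/m$-Lipschitz,
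\[
\Bigl|\sum_l\varphi_{j_l}\Bigr|\le\frac1m\Bigl(|j_1+j_2|+\sum_{l\ge3}|j_l|\Bigr)\le\frac{2k}m\prod_{l\ge3}|j_l| .
\]
The letter $j_2$ is determined by the others, and there are at most $k^2$ choices for the positions of $j_1$ and $j_2$. Also $\sum_jj^2t_j^2\le C\delta^2$, because $q>3/2$. Therefore
\[
\Delta_k^2\le\frac{4k^4}{m^2}(C\delta^2)^{k-2}\sum_{|j|>m}\delta^4k^{2q}|j|^{-4q}\le k^{2q+4}(C\delta^2)^k\,m^{-4q-1},
\]
with $C$ independent of $K$. For $K$ large, Lemma \ref{lem:hell} gives $nH^2\le1/16$, and \eqref{lecam} completes the proof.\hfill$\square$

\end{document}
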